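\documentclass[11pt,reqno,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\setenumerate[0]{label=\textnormal{(\roman*)}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Minimax rates for Vasicek-type models]{How much of the noise has to be known?\\ Minimax rates for Gaussian Vasicek-type models}
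\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Vasicek model, minimax lower bound, long memory, misspecified noise, Riccati equation, character sums}
\subjclass[2020]{62M09, 62C20, 60G10, 91G30, 11L40}

\begin{abstract}
The mean-reversion matrix of a generalized Vasicek model can be estimated when the noise covariance is known only on a window of lags. We determine the cost of this partial knowledge in a stationary Gaussian model observed on $[0,T]$. The noise components are independent and agree with fractional Brownian motion of index $H\in[\frac12,1)$ up to lag $\tau$. At larger lags their covariance densities may deviate from the fractional one by at most a non-increasing function $\rho$ with at least polynomial decay. For drift and volatility matrices with spectra in a fixed compact interval, the minimax mean squared error is of order
\[
\frac1T\Big(1+\int_\tau^T\min\{\rho(s)^2,1/\tau\}\,ds\Big),
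\]
uniformly for $\tau$ between a constant and $T$. For $\rho(s)=\epsilon s^{2H-2}$, the rates of Ilmonen, Laurikkala, Ralchenko, Sottinen and Viitasaari are therefore minimax optimal for a fixed window, including the logarithm at $H=\frac34$. For $H>\frac34$, they can be improved if and only if the window grows faster than $T^{4-4H}$. The least favorable noises are built from character sums over finite fields.
\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}
Interest rates tend to return to a long-term level, and the speed of this return affects both forecasts and bond prices. Vasicek \cite{Vas} described the effect with an Ornstein--Uhlenbeck process, and Langetieg \cite{Lan} extended the description to several factors. Many later versions replace the Brownian noise by a process with memory. The memory of the noise at long lags is hard to determine from data, so it is desirable to estimate mean reversion without specifying it.

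Ilmonen, Laurikkala, Ralchenko, Sottinen and Viitasaari \cite{ILRSV}, building on Voutilainen et al.\ \cite{VVITT}, do this for the model
\begin{equation}\label{eq:model}
dr_t=\Theta(b-r_t)\,dt+\sigma\,dX_t,
\end{equation}
in which $X$ has stationary increments. Their estimator of $\Theta$ solves a Riccati equation and uses $V(s)=\Cov(X_s)$ only for $s$ in a bounded window. In their Gaussian examples the autocovariance of the rates decays like $s^{2H-2}$, and continuous observation on $[0,T]$ leads to an error of order
\begin{equation}\label{eq:rates}
T^{-1/2}\quad(H<\tfrac34),\qquad \sqrt{\log T/T}\quad(H=\tfrac34),\qquad T^{2H-2}\quad(H>\tfrac34),
\end{equation}
see \cite[Theorem 2.5 and Section 2.1]{ILRSV}.

The same three orders occur for least squares and moment estimators in univariate fractional models \cite{HNZ,XY}; general Gaussian noise is treated in \cite{SV}. In the fractional models the two slow rates are a defect of the estimator, since maximum likelihood attains $T^{-1/2}$, see \cite{KL,BK,TXY}. The likelihood, however, uses the noise covariance at all lags up to $T$. This leaves open whether \eqref{eq:rates} can be improved with the information allowed in \cite{ILRSV}, and if not, how much longer the window has to be. Minimax bounds under long memory are known for the memory parameter \cite{GRS,Sou}, but we are not aware of one for mean reversion with a window of known lags.

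We answer both questions for Gaussian noise that is fractional, with $H\ge\frac12$, on a window $[0,\tau]$ and is known up to a tolerance $\rho(s)$ at lags $s>\tau$. For non-increasing and polynomially decaying $\rho$, we find the order of the minimax risk jointly in $T$, $\tau$ and $\rho$, for all $\tau$ above a constant. For example, let $H>\frac34$ and suppose that the covariance density beyond the window is known within one percent. Then the minimax error is of order
\[
\min\{T^{2H-2},\tau^{-1/2}\}.
\]
Thus a window of length $T^{4-4H}$ gives no better rate than a bounded one. For a longer window, the observations after time $\tau$ do not improve the rate.

The main work is the lower bound. We move part of the spectral mass of the noise into narrow peaks, without changing $V$ on $[0,\tau]$, and hide a change of $\Theta$ in the heights of the peaks. Equally spaced peaks would create covariances far above $\rho$ when $\tau$ is large. The peaks must be evenly spread and must also exhibit square-root cancellation at all relevant lags. We place them with the finite field construction that Andersson \cite{And} used for power sum problems of Montgomery and Tur\'an. The matching upper bound is attained by a filtered version of the Riccati estimator, which requires knowledge of neither $\tau$ nor $\rho$.

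Section \ref{sec:main} contains the model, the results and their consequences for \eqref{eq:rates}. The two theorems are proved in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}
Fix $d\ge1$, $H\in[\frac12,1)$ and $\kappa\ge2$. Let $\mathcal K$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1/\kappa,\kappa]$, and let $\Vert\cdot\Vert$ be the Frobenius norm. The unknown parameters in \eqref{eq:model} are $\Theta\in\mathcal K$, $b\in\R^d$ and a diagonal matrix $\sigma\in\mathcal K$. We observe the stationary solution
\[
r_t=b+\int_{-\infty}^te^{-\Theta(t-s)}\sigma\,dX_s,\qquad 0\le t\le T.
\]
Throughout, $1\le\tau\le T$ and $\rho:[1,\infty)\to[0,\infty)$ is non-increasing.

\begin{definition}
The class $\mathcal X(\tau,\rho)$ consists of the continuous centered Gaussian processes $X=(X_t)_{t\in\R}$ with $X_0=0$, stationary increments and $d$ independent components, whose variance functions have the form
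\begin{equation}\label{eq:V}
V_i(s)=s^{2H}+\int_0^s\int_0^s\xi_i(u-v)\,du\,dv,\qquad s\ge0.
\end{equation}
Here $\xi_i$ is even and continuous, vanishes on $[-\tau,\tau]$, and satisfies $|\xi_i(s)|\le\rho(s)$ for $s>\tau$. We write $\mathcal M(\tau,\rho)$ for the set of models $(\Theta,b,\sigma,X)$ with parameters as above and $X\in\mathcal X(\tau,\rho)$.
\end{definition}

On every interval of length $\tau$, the increments of such a noise have exactly the law of those of a fractional Brownian motion (fBm) $B^H$. The function $\xi_i$ is the error in the covariance density $V_i''/2$. The risk turns out to be governed by
\begin{equation}\label{eq:R}
R(T,\tau,\rho)=\frac1T\Big(1+\int_\tau^T\bar\rho(s)^2\,ds\Big),\qquad \bar\rho(s)=\min\{\rho(s),\tau^{-1/2}\}.
\end{equation}

Since $X$ is an fBm on $[0,1]$ and the drift term is Lipschitz, the quadratic variation theorem \cite{Gla} gives
\[
\sigma_{ii}^2=\lim_{n\to\infty}2^{n(2H-1)}\sum_{k=1}^{2^n}\big(r^{(i)}_{k2^{-n}}-r^{(i)}_{(k-1)2^{-n}}\big)^2
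\]
almost surely. An estimator may therefore use $\sigma$.

\begin{definition}\label{def:est}
Fix a smooth function $\phi_1$ supported in $[0,1]$ with $\int\phi_1=0$ and $\Var(\int\phi_1\,dB^H)=1$ for a scalar fBm. For $1\le t_0\le T/2$, put $\phi(v)=t_0^{-H}\phi_1(v/t_0)$ and
\[
Y_u=\int\phi(v)r_{u+v}\,dv,\qquad
\hat F(\Xi)=\frac1{T-t_0}\int_0^{T-t_0}(\dot Y_u+\Xi Y_u)(\dot Y_u+\Xi Y_u)^\top du,
\]
where $\dot Y$ is the derivative of $Y$. The estimator $\hat\Theta_T$ is a measurable minimizer of $\Vert\hat F(\Xi)-\sigma^2\Vert$ over $\Xi\in\mathcal K$.
\end{definition}

The equation $\hat F(\Xi)=\sigma^2$ is a Riccati equation. The one in \cite{ILRSV,VVITT} corresponds to an indicator function in place of $\phi$. Filters with vanishing integral are a standard remedy for long memory, see \cite{IL}.

To obtain a lower bound that is uniform in the window, we use the following condition.

\begin{ass}\label{ass}
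For given constants $A>0$ and $\alpha\in(0,1]$, we have $\bar\rho(s)\le As^{-\alpha}$ for all $s\in[\tau,T]$.
\end{ass}

The assumption holds if $\rho(s)\le As^{-\alpha}$. It also holds, with $A=1$ and for every $\rho$, if $\tau\ge T^{2\alpha}$. Theorem \ref{thm:lower} below is the lower bound, and Theorem \ref{thm:upper} shows that it is attained.

\begin{thm}\label{thm:lower}
Let $1\le\tau\le T$ and let Assumption \ref{ass} hold. There are two models in $\mathcal M(\tau,\rho)$, with $b=0$, $\sigma=I$ and diagonal matrices $\Theta_0$ and $\Theta_1$, such that every estimator $\tilde\Theta$ based on $(r_t)_{t\in[0,T]}$ satisfies
\[
\max_{i=0,1}\PR_i\Big(\Vert\tilde\Theta-\Theta_i\Vert^2\ge c\,R(T,\tau,\rho)\Big)\ge\frac14 .
\]
The constant $c>0$ depends only on $H$, $A$ and $\alpha$. Without Assumption \ref{ass}, the same holds with $c$ depending only on $H$ and $\tau$.
\end{thm}

\begin{thm}\label{thm:upper}
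There are $t_0\ge1$ and $C$, depending only on $d$, $H$, $\kappa$ and $\phi_1$, such that for all $2t_0\le\tau\le T$ and all non-increasing $\rho$,
\[
\sup_{\mathcal M(\tau,\rho)}\E\Vert\hat\Theta_T-\Theta\Vert^2\le C\,R(T,\tau,\rho).
\]
\end{thm}

\begin{remark}
Theorem \ref{thm:lower} is a minimax statement, and its two models depend on $T$. It excludes a faster rate that holds uniformly over the class. At an individual noise a faster rate is possible. Indeed, Theorem \ref{thm:upper} with $\rho=0$ shows that the same estimator $\hat\Theta_T$ has error $O(T^{-1/2})$ when $X$ is an exact fBm, also for $H\ge\frac34$.
\end{remark}

\subsection{Examples and discussion}
From \eqref{eq:R} and $\tau\bar\rho(T)^2\le1$ we get
\begin{equation}\label{eq:Rbounds}
\bar\rho(T)^2\le R(T,\tau,\rho)\le1/\tau .
\end{equation}
The Gaussian examples of \cite{ILRSV} correspond to a tolerance proportional to the fractional covariance density $H(2H-1)s^{2H-2}$.

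\begin{cor}\label{cor}
Let $H\in(\frac12,1)$ and $\rho(s)=\epsilon s^{2H-2}$ with a fixed $\epsilon>0$. Uniformly in $2t_0\le\tau\le T$,
\[
\inf_{\tilde\Theta}\sup_{\mathcal M(\tau,\rho)}\big(\E\Vert\tilde\Theta-\Theta\Vert^2\big)^{1/2}\asymp
\begin{cases}
T^{-1/2}&\text{if }H<\frac34,\\
\sqrt{(1+\log(T/\tau))/T}&\text{if }H=\frac34,\\
\min\{T^{2H-2},\tau^{-1/2}\}&\text{if }H>\frac34.
\end{cases}
\]
The lower bounds hold for all $1\le\tau\le T$.
\end{cor}
\begin{proof}
Assumption \ref{ass} holds with $A=\epsilon$ and $\alpha=2-2H$, so we only need to evaluate $R$. For $H<\frac34$, the function $\rho^2$ is integrable. For $H=\frac34$, we have $\bar\rho(s)^2\asymp1/s$ on $[\tau,T]$. For $H>\frac34$, combine \eqref{eq:Rbounds} with $\int_1^T\rho^2=O(T^{4H-3})$.
\end{proof}

For a fixed window these are exactly the orders \eqref{eq:rates}, however small $\epsilon$ is. If $H>\frac34$, a minimax error $o(T^{2H-2})$ is possible if and only if $\tau/T^{4-4H}\to\infty$. If $H=\frac34$, the full logarithm persists for $\tau\le T^{1-\beta}$ with any fixed $\beta>0$. In both cases, the order $T^{-1/2}$ requires $\tau\asymp T$.

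The two models of Theorem \ref{thm:lower} satisfy \cite[Assumption 2.3]{ILRSV}. They are continuous Gaussian processes with spectral densities, so parts (i) and (ii) of that assumption follow from the Riemann--Lebesgue lemma and the ergodic theorem. Parts (iii) and (iv) involve only $X$ on $[0,1]$, which is an fBm. Moreover, in Corollary \ref{cor} with $\epsilon<H(2H-1)$, a coordinate with mean reversion $\theta$ has the autocovariance
\[
\frac12\int_0^\infty\int_0^\infty e^{-\theta(u+v)}V_i''(|s-u+v|)\,du\,dv .
\]
This lies within the factors $1\pm\epsilon/(H(2H-1))$ of the fractional Ornstein--Uhlenbeck autocovariance. By \cite{CKM}, it is of exact order $s^{2H-2}$, as in \cite[Section 2.1]{ILRSV}.

The loss of accuracy does not require any memory to be visible inside the window. Take $H=\frac12$ and $\rho(s)=s^{-\alpha}$ with $\alpha<\frac12$. The noise is then a Brownian motion on every interval of length $\tau$, but the minimax error is of order $\min\{T^{-\alpha},\tau^{-1/2}\}$. Finally, fix $\tau$ and let $\rho$ tend to zero arbitrarily slowly. By \eqref{eq:Rbounds} and the last sentence of Theorem \ref{thm:lower}, the minimax error is at least of order $\rho(T)$. So no uniform rate can be added to the consistency result \cite[Theorem 2.4]{ILRSV} under its assumptions alone.

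\section{Proofs}\label{sec:proofs}
Section \ref{sec:lemmas} prepares the lower bound, which is proved in Section \ref{sec:lower}. Section \ref{sec:upper} treats the estimator and can be read independently.

We write $\e(x)=e^{2\pi ix}$, $\hat f(s)=\int\e(s\lambda)f(\lambda)\,d\lambda$ and $\Lambda(x)=\max\{1-|x|,0\}$. A centered stationary Gaussian process has spectral density $f$ if its autocovariance is $\hat f$. In Sections \ref{sec:lemmas} and \ref{sec:lower}, the constants in $\lesssim$ and $\asymp$ depend only on $H$. Put $\nu=2H-1\in[0,1)$, and define $c_H$ by
\[
s^{2H}=c_H\int\frac{|\e(s\lambda)-1|^2}{4\pi^2\lambda^2}\,|\lambda|^{-\nu}\,d\lambda .
\]
We use the functions
\[
f_\theta(\lambda)=\frac{c_H|\lambda|^{-\nu}}{\theta^2+4\pi^2\lambda^2},\qquad g_0(x)=x^{-\nu}(1+x)^{-4}\quad(x>0).
\]
If $\int(1+\lambda^2)|u|<\infty$, we put $[u](s)=|\hat u(s)|+|\hat u''(s)|$, so that
\begin{equation}\label{eq:trivial}
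[u](s)\lesssim\int(1+\lambda^2)|u(\lambda)|\,d\lambda .
\end{equation}
Finally, $K$ is a fixed real even Schwartz function with $\hat K=1$ on $[-1,1]$ and $\hat K=0$ outside $[-2,2]$, and $K_L(x)=LK(Lx)$.

\subsection{Auxiliary lemmas}\label{sec:lemmas}
Lemma \ref{lem:model} turns a spectral density into a model, and Lemma \ref{lem:KL} compares two such models. Lemma \ref{lem:smooth} deals with the singularity at frequency zero. Lemmas \ref{lem:shifts} and \ref{lem:block} construct the peaks.

\begin{lemma}\label{lem:model}
Let $d=1$ and $1\le\theta\le\sqrt2$. Let $u$ be real and even, with $\int(1+\lambda^2)|u|<\infty$ and $f_\theta+u\ge0$. Suppose that $\hat u=0$ on $[-\tau,\tau]$ and $2[u](s)\le\rho(s)$ for $s>\tau$. Then $f_\theta+u$ is the spectral density of $r$ in a model $(\theta,0,1,X)\in\mathcal M(\tau,\rho)$.
\end{lemma}
\begin{proof}
Let $r$ have spectral density $f_\theta+u$. It has a continuous version, since $\E(r_s-r_0)^2=O(s^{2H})$ as $s\to0$. It is the stationary solution of \eqref{eq:model} for $X_s=r_s-r_0+\theta\int_0^sr_v\,dv$, and
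\[
\Var X_s=\int\frac{|\e(s\lambda)-1|^2}{4\pi^2\lambda^2}(\theta^2+4\pi^2\lambda^2)(f_\theta+u)(\lambda)\,d\lambda .
\]
This is \eqref{eq:V} with $\xi=\theta^2\hat u-\hat u''$, and $|\xi|\le2[u]$.
\end{proof}

For spectral densities $f'$ and $f$, let $\KL(f',f)$ be the supremum, over finite subsets of $[0,T]$, of the Kullback--Leibler divergence between the corresponding finite-dimensional laws. For continuous processes, this is the divergence between the laws on $C[0,T]$. The divergence is additive for independent processes and cannot increase when only their sum is observed. Hence
\begin{equation}\label{eq:subadd}
\KL\Big(\sum_jf_j',\sum_jf_j\Big)\le\sum_j\KL(f_j',f_j).
\end{equation}

\begin{lemma}\label{lem:KL}
Let $f$ be a spectral density and let $\Delta$ be real and even with $|\Delta|\le f/2$. Suppose that $f\ge w>0$, where $w(\lambda)\le C_0(1+T|x-\lambda|)^8w(x)$ for all $x,\lambda$. Then
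\[
\KL(f+\Delta,f)\lesssim C_0T\int\frac{\Delta^2}{fw}.
\]
\end{lemma}
\begin{proof}
Fix distinct $t_1,\dots,t_n\in[0,T]$. Choose real linear combinations $\varphi_1,\dots,\varphi_n$ of the functions $\e(t_i\lambda)$ that are orthonormal in $L^2(f)$. The corresponding combinations of the observations have covariance matrix $I$ under $f$ and $I+N$ under $f+\Delta$, where $N_{ij}=\int\varphi_i\bar\varphi_j\Delta$. The eigenvalues $x_i$ of $N$ lie in $[-\frac12,\frac12]$. So the divergence is $\frac12\sum_i(x_i-\log(1+x_i))\le\Vert N\Vert^2$. Bessel's inequality, applied to $\varphi_i\Delta/f$, gives
\[
\Vert N\Vert^2\le\int\sum_i|\varphi_i|^2\,\frac{\Delta^2}f .
\]
Now $\sum_i|\varphi_i(\lambda)|^2$ is the maximum of $|\varphi(\lambda)|^2$ over unit vectors $\varphi$ in the complex span of the $\varphi_i$. Each such function satisfies $\varphi=\varphi*K_T$. By the Cauchy--Schwarz inequality,
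\[
|\varphi(\lambda)|^2\le\int|\varphi|^2w\cdot\int\frac{K_T(\lambda-x)^2}{w(x)}\,dx\lesssim\frac{C_0T}{w(\lambda)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $1\le\theta\le\sqrt2$ and $g(\lambda)=f_1(\lambda)/(\theta^2+4\pi^2\lambda^2)$. For $L\ge1$,
\[
|g*K_L(\lambda)|\lesssim g_0(|\lambda|+1/L),\qquad
|g(\lambda)-g*K_L(\lambda)|\lesssim g_0(|\lambda|)\min\Big\{1,\frac1{L|\lambda|}\Big\}.
\]
\end{lemma}
\begin{proof}
We have $g(\lambda)\lesssim g_0(|\lambda|)$ and $|g'(\lambda)|\lesssim g_0(|\lambda|)/|\lambda|$. The integral of $g$ over any interval of length $1/L$ is $\lesssim L^{\nu-1}$. Splitting the line into such intervals gives, for $z\ge0$,
\begin{equation}\label{eq:tail}
\int_{|y|\ge z}|K_L(y)|\,g(\lambda-y)\,dy\lesssim L^\nu(1+Lz)^{-6}.
\end{equation}
The case $z=0$ proves both claims for $|\lambda|\le1/L$.

For $|\lambda|>1/L$, write the difference as $\int K_L(y)(g(\lambda)-g(\lambda-y))\,dy$. The part $|y|<|\lambda|/2$ is $\lesssim g_0(|\lambda|)/(L|\lambda|)$ by the mean value theorem. The same bound holds for $g(\lambda)\int_{|y|\ge|\lambda|/2}|K_L|$. By \eqref{eq:tail} and $L|\lambda|\ge\max\{1,|\lambda|\}$, the remaining term is
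\[
\lesssim L^\nu(L|\lambda|)^{-6}\le|\lambda|^{-\nu}(L|\lambda|)^{-5}\lesssim g_0(|\lambda|)/(L|\lambda|).
\]
This proves the second claim for $|\lambda|>1/L$, and in this range it implies the first.
\end{proof}

We use the following consequence of Weil's Riemann hypothesis for curves. Let $q$ be a prime, let $h\ge2$ and $\F_q(\omega)=\F_{q^h}$, and let $\chi$ be a non-trivial multiplicative character of $\F_{q^h}$. Then, for every integer $n$,
\begin{equation}\label{eq:weil}
\Big|\sum_{k=0}^{q-1}\chi(\omega+k)\,\e(nk/q)\Big|\le h\sqrt q .
\end{equation}
This is due to Katz \cite{Kat} for $n=0$ and to Perel'muter and Shparlinski \cite{PS} in general; see also \cite{FW}. The points in the next lemma are those of \cite[Lemma 1]{And}. We need in addition an arbitrary real linear phase, and the triangular weight allows it without a logarithmic loss.

\begin{lemma}\label{lem:shifts}
For every prime $q$ and every $S\ge2$, there are real numbers $u_k$, $k\ge1$, such that
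\[
\Big|\sum_{k\ge1}\Lambda(k/q-1)\,\e(kv-mu_k)\Big|\le\Big(2+\frac{\log(S+1)}{\log q}\Big)\sqrt q
\]
for all $v\in\R$ and all integers $m$ with $1\le|m|\le S$.
\end{lemma}
\begin{proof}
Let $h\ge2$ be the least integer with $q^h>S+1$. Let $\omega$ generate $\F_{q^h}^*$, let $\chi$ have order $q^h-1$, and define $u_k$ by $\e(-u_k)=\chi(\omega+k)$. The character $\chi^m$ is non-trivial. By \eqref{eq:weil}, the $q$-periodic sequence $\e(-mu_k)$ therefore equals $\sum_{n=0}^{q-1}z_n\e(nk/q)$ with $|z_n|\le h/\sqrt q$.

The Fej\'er kernel $\mathcal F(x)=\sum_k\Lambda(k/q)\e(kx)$ is non-negative, and $\sum_{n=0}^{q-1}\mathcal F(v+n/q)=q$. So the modulus of the sum in the statement is at most $\sum_n|z_n|\mathcal F(v+n/q)\le h\sqrt q$.
\end{proof}

In the next lemma, $\Phi$ consists of peaks of width $1/S$, with about $P$ peaks per unit of frequency. At lags below $P/2$, it has the same Fourier transform as a smooth density $\bar\Phi$. Similarly, $\Psi$ imitates a prescribed smooth function $G$, although it is concentrated on the peaks.

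\begin{lemma}\label{lem:block}
Let $2\le P\le S$. Let $G$ be real and even, with $|G(\lambda)|\lesssim g_0(|\lambda|+1/P)$ and $\hat G=0$ outside $[-P/4,P/4]$. There are real even functions $\Phi>0$, $\bar\Phi>0$ and $\Psi$ such that:
\begin{enumerate}
\item $\bar\Phi\lesssim f_1$ and $\int(1+\lambda^2)(\Phi+\bar\Phi+|\Psi|)\lesssim1$;
\item $\Phi(\lambda)\lesssim(1+S|x-\lambda|)^8\,\Phi(x)$ for all $x,\lambda$;
\item $|\Psi|\lesssim\sqrt P\,\Phi$ and $\int\Psi^2/\Phi^2\lesssim P/S$;
\item the Fourier transforms of $\Phi-\bar\Phi$ and $\Psi-G$ vanish outside $P/2\le|s|\le S$;
\item $[\Phi-\bar\Phi](s)\lesssim P^{-1/2}\min\{\sqrt P,\log S/\log P\}$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an even Schwartz function $\psi\ge0$ with $\int\psi=1$ and $\hat\psi=0$ outside $[-\frac14,\frac14]$. By Poisson summation, $\sum_{k\in\Z}\psi(x-k)=1$. Let $\zeta$ be the convolution of $\psi$ with $\frac32(1+|x|)^{-4}$. Then $\int\zeta=1$ and $\zeta(x)\asymp(1+|x|)^{-4}$, and $\hat\zeta$ is a $C^2$ function that vanishes outside $[-\frac14,\frac14]$. With $M=S/P$, define the $1$-periodic functions
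\begin{align*}
Q(x)&=\sum_{n\in\Z}M\zeta(M(x-n))=\sum_{|m|\le M/4}\hat\zeta(m/M)\e(mx),\\
\tilde Q(x)&=\sum_{n\in\Z}M\psi(M(x-n))=\sum_{|m|\le M/4}\hat\psi(m/M)\e(mx).
\end{align*}
Both have mean one. Since $\psi(y)\lesssim\zeta(y)/(1+|y|)$, we have
\begin{equation}\label{eq:QQ}
\tilde Q(x)\lesssim\frac{Q(x)}{1+M\dist(x,\Z)} .
\end{equation}

For each $\ell\ge1$, choose a prime $q_\ell\in(2^\ell,2^{\ell+1})$, and let $u_{\ell k}$ be the numbers that Lemma \ref{lem:shifts} provides for $q_\ell$ and $S$. For $k\ge1$, put
\[
a(x)=\min\{x^{-\nu/2},x^{-13/4}\},\qquad a_{\ell k}=a(2^\ell/P)\,\Lambda(k/q_\ell-1),\qquad x_k=k-\tfrac12 .
\]
Let $\ell(k)$ be the least $\ell\ge1$ with $k\le2^\ell$. Then $2^{\ell(k)}\le2k$ and $\Lambda(k/q_{\ell(k)}-1)\ge\frac14$. Also $\Lambda(k/q_\ell-1)\le k/q_\ell$, and this weight vanishes unless $2^\ell>k/4$. Therefore
\begin{equation}\label{eq:weights}
a(k/P)\lesssim a_{\ell(k)k}\le\sum_\ell a_{\ell k}\lesssim a(k/P).
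\end{equation}
Define
\begin{align*}
\Phi^+(\lambda)&=\sum_{\ell,k\ge1}a_{\ell k}\,\zeta(P\lambda-x_k)\,Q(P\lambda-u_{\ell k}),\qquad
\bar\Phi^+(\lambda)=\sum_{\ell,k\ge1}a_{\ell k}\,\zeta(P\lambda-x_k),\\
\Psi^+(\lambda)&=\sum_{k\ge1}G(\lambda)\,\psi(P\lambda-x_k)\,\tilde Q(P\lambda-u_{\ell(k)k}).
\end{align*}
Set $\Phi(\lambda)=\Phi^+(\lambda)+\Phi^+(-\lambda)$, and define $\bar\Phi$ and $\Psi$ in the same way.

Let $\Psi_k$ be the $k$th term of $\Psi^+$, and let $\Phi_k$ be the term of $\Phi^+$ with index $(\ell(k),k)$. Put $y=P|\lambda|+1$. Since $k/y\le1+|P\lambda-x_k|$, we have
\[
|G(\lambda)|\lesssim g_0(y/P)\le g_0(k/P)(1+|P\lambda-x_k|)^5 .
\]
Together with \eqref{eq:QQ}, \eqref{eq:weights} and the rapid decay of $\psi$, this gives
\begin{equation}\label{eq:ratio}
|\Psi_k|\lesssim E_k\Phi_k,\qquad
E_k(\lambda)=\frac{g_0(k/P)/a(k/P)}{(1+|P\lambda-x_k|)\,(1+M\dist(P\lambda-u_{\ell(k)k},\Z))}.
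\end{equation}

\textbf{Proof of item (i):} By \eqref{eq:weights}, $\bar\Phi(\lambda)\lesssim\sum_ka(k/P)(1+|y-k|)^{-4}$. Use $a(k/P)\le a(y/P)\max\{1,y/k\}^{13/4}$, and sum separately over $k\ge y/2$ and $k<y/2$. This yields
\[
\bar\Phi(\lambda)\lesssim a(y/P)\le a(|\lambda|)\lesssim f_1(\lambda).
\]
Since $Q\ge0$ has integral one over every unit interval, we have, for all $u$,
\[
\int(1+\lambda^2)\,\zeta(P\lambda-x_k)\,Q(P\lambda-u)\,d\lambda\lesssim P^{-1}(1+k/P)^2 .
\]
The same holds with $1$ in place of $Q$. By \eqref{eq:weights} and \eqref{eq:ratio}, the integral in (i) is thus
\[
\lesssim\frac1P\sum_{k\ge1}(a+g_0)(k/P)\,(1+k/P)^2\lesssim\int_0^\infty\min\{x^{-\nu},x^{-5/4}\}\,dx<\infty .
\]

\textbf{Proof of item (ii):} We have $\zeta(x)\lesssim(1+|x-x'|)^4\zeta(x')$, and hence $Q(x)\lesssim(1+M|x-x'|)^4Q(x')$. Apply these bounds to each term of $\Phi$, and use $P\le PM=S$.

\textbf{Proof of item (iii):} Since $\sum_k\Phi_k\le\Phi$, \eqref{eq:ratio} gives $|\Psi^+|/\Phi\lesssim\sup_kE_k$. We have $g_0(x)/a(x)\le\min\{x^{-\nu/2},x^{-3/4}\}$. Thus $E_k\le P^{\nu/2}\le\sqrt P$, and
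\[
\int\sup_kE_k^2\le\sum_k\int E_k^2\lesssim\frac1{PM}\sum_k\frac{g_0(k/P)^2}{a(k/P)^2}\le\frac1M\int_0^\infty\min\{x^{-\nu},x^{-3/2}\}\,dx\lesssim\frac PS .
\]
The reflected term satisfies the same bounds because $\Phi$ is even.

\textbf{Proof of item (iv):} Insert the Fourier series of $Q$ and $\tilde Q$. The terms with $m=0$ add up to $\bar\Phi$ and $G$, respectively. For the latter, note that the points $\pm x_k$ form the set $\Z+\frac12$. The transforms of $\zeta(P\cdot-x_k)$ and $G\,\psi(P\cdot-x_k)$ vanish outside $[-P/2,P/2]$. The terms with $1\le|m|\le M/4$ shift this interval by $\pm mP$, and so their transforms are supported in $P/2\le|s|\le S/4+P/2\le S$.

\textbf{Proof of item (v):} By (i) and \eqref{eq:trivial}, $[\Phi-\bar\Phi]\lesssim1$. For the other bound, the Fourier transform of $\Phi^+-\bar\Phi^+$ at $s$ equals
\[
\frac1P\sum_{1\le|m|\le M/4}\hat\zeta(m/M)\,\hat\zeta(v)\,\e(-v/2)\sum_{\ell\ge1}a(2^\ell/P)\,\Sigma_{\ell m}(v),\qquad v=m+\frac sP,
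\]
where $\Sigma_{\ell m}(v)=\sum_k\Lambda(k/q_\ell-1)\e(kv-mu_{\ell k})$. Near any given $s$, at most one $m$ contributes. Put $y_\ell=2^\ell/P$. Since $\log P\le\ell(1+|\log y_\ell|)$, Lemma \ref{lem:shifts} gives
\[
\sup_v|\Sigma_{\ell m}(v)|\lesssim\frac{\log S}{\log P}\,(1+|\log y_\ell|)\sqrt{Py_\ell}.
\]
The trigonometric polynomial $\Sigma_{\ell m}$ has degree less than $4Py_\ell$. By Bernstein's inequality, each derivative in $s$ multiplies this bound by at most a constant times $y_\ell$. Hence
\[
[\Phi-\bar\Phi](s)\lesssim\frac{\log S}{\sqrt P\log P}\sum_{\ell\ge1}a(y_\ell)\sqrt{y_\ell}\,(1+y_\ell)^2(1+|\log y_\ell|).
\]
We have $a(x)\sqrt x(1+x)^2\lesssim\min\{x^{(1-\nu)/2},x^{-3/4}\}$, and the $y_\ell$ form a geometric sequence. So the last sum is bounded uniformly in $P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
\begin{proof}
It suffices to treat $d=1$. For $d>1$, we append to both models independent coordinates driven by fBm with mean reversion one. We construct models with parameters $1$ and $\theta=\sqrt{1+\delta}$, where $\delta\le1$, whose divergence is at most $\frac12$. By Pinsker's inequality and Le Cam's two-point bound \cite[Chapter 2]{Tsy}, every estimator then makes an error of at least $(\theta-1)/2\ge\delta/6$, with probability at least $\frac14$, in one of them. Below, $\eta\in(0,1)$ is a small constant and $g$ is the function in Lemma \ref{lem:smooth}. Note that $f_1-f_\theta=\delta g$.

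\textbf{Step 1: dyadic scales.} Put $S_j=2^j\tau$, and let $J$ be the largest integer with $S_J\le T$. The index $j$ runs over $3\le j\le J$. Define
\[
\rho_j=\bar\rho(S_j)-\bar\rho(S_{j+1})\quad(j<J),\qquad\rho_J=\bar\rho(S_J),\qquad W=\sum_jS_j\rho_j^2,
\]
with $W=0$ if $J<3$. Then
\begin{equation}\label{eq:telescope}
\sum_{j:\,S_j\ge s}\rho_j\le\bar\rho(s)\le\tau^{-1/2}\le1\qquad(s\ge\tau),
\end{equation}
and in particular $W\le T$. Moreover, $\sqrt{S_j}\,\bar\rho(S_j)=\sum_{i\ge j}2^{-(i-j)/2}\sqrt{S_i}\,\rho_i$. Young's inequality gives $\sum_jS_j\bar\rho(S_j)^2\le12W$. Since $\int_\tau^{8\tau}\bar\rho^2\le7$, we obtain
\begin{equation}\label{eq:RW}
R(T,\tau,\rho)\le\frac{8+12W}T\le\frac{20\max\{1,W\}}T .
\end{equation}

\textbf{Step 2: the case $W\le1$.} Let $w(\lambda)=c_1(|\lambda|+1/T)^{-\nu}(1+|\lambda|)^{-2}$, where $c_1=c_1(H)$ is chosen so that $w\le f_1/2$. This weight satisfies the condition of Lemma \ref{lem:KL} with $C_0=1$, and
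\begin{equation}\label{eq:w}
\frac{g_0(|\lambda|)^2}{f_1(\lambda)w(\lambda)}\lesssim\Big(1+\frac1{T|\lambda|}\Big)^\nu(1+|\lambda|)^{-4}.
\end{equation}
If $W\le1$, take fBm noise in both models and $\delta=\eta T^{-1/2}$. Lemma \ref{lem:KL} and \eqref{eq:w} give $\KL(f_\theta,f_1)\lesssim\eta^2$ for small $\eta$, and the claim follows from \eqref{eq:RW}. From now on $W>1$, and we discard the indices with $\rho_j=0$.

\textbf{Step 3: the two spectral densities.} Under Assumption \ref{ass}, put $P_j=\max\{8\tau,S_j^\alpha\}$. Otherwise, put $P_j=8\tau$. In both cases $8\tau\le P_j\le S_j$, and
\begin{equation}\label{eq:beta}
\sum_j\rho_j\sqrt{P_j}\le\beta,\qquad\min\Big\{\sqrt{P_j},\frac{\log S_j}{\log P_j}\Big\}\le\beta
\end{equation}
for a constant $\beta\ge1$. Indeed, under Assumption \ref{ass} the sum is at most $\sqrt8+A\sum_j2^{-j\alpha/2}$ by \eqref{eq:telescope}, and the minimum is at most $1/\alpha$. So $\beta$ depends only on $A$ and $\alpha$. Without the assumption, $\beta=\sqrt{8\tau}$ works. The choice of $\eta$ will depend only on $H$ and $\beta$.

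Set
\[
\delta=\eta^2\sqrt{W/T},\qquad\delta_j=\delta\,\frac{S_j\rho_j^2}W,\qquad\mu_j=\eta\rho_j\sqrt{P_j},\qquad L=\max\{\tau,W/4\}.
\]
Then $\sum_j\delta_j=\delta\le\eta^2$ and $L\le T$. Also $\delta_j\le\eta^2\rho_j$, because $S_j\rho_j^2\le W$ and $S_j\le T$.

By Lemma \ref{lem:smooth}, the function $G=g*K_\tau$ satisfies the hypotheses of Lemma \ref{lem:block} for each pair $(P_j,S_j)$. Let $\Phi_j$, $\bar\Phi_j$ and $\Psi_j$ be the resulting functions. Define $f^{(0)}=f_1+u^{(0)}$ and $f^{(1)}=f_\theta+u^{(1)}$, where
\[
u^{(0)}=\sum_j\mu_j(\Phi_j-\bar\Phi_j),\qquad
u^{(1)}=u^{(0)}+\delta(g*K_L-G)-\sum_j\delta_j(\Psi_j-G).
\]
Put $f_\circ=f_1-\sum_j\mu_j\bar\Phi_j$ and $\Delta_\circ=\delta(g*K_L-g)$. Since $f_\theta=f_1-\delta g$ and $\sum_j\delta_j=\delta$, we have
\begin{equation}\label{eq:decomp}
f^{(0)}=f_\circ+\sum_j\mu_j\Phi_j,\qquad f^{(1)}=(f_\circ+\Delta_\circ)+\sum_j(\mu_j\Phi_j-\delta_j\Psi_j).
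\end{equation}
Lemma \ref{lem:smooth}, items (i) and (iii) of Lemma \ref{lem:block}, and \eqref{eq:beta} give
\[
\sum_j\mu_j\bar\Phi_j\lesssim\eta\beta f_1,\qquad|\Delta_\circ|\lesssim\eta^2f_1,\qquad\delta_j|\Psi_j|\lesssim\eta\mu_j\Phi_j .
\]
For small $\eta$, we therefore have
\begin{equation}\label{eq:pos}
f_\circ\ge f_1/2,\qquad|\Delta_\circ|\le f_\circ/2,\qquad\delta_j|\Psi_j|\le\mu_j\Phi_j/2 .
\end{equation}
In particular, every summand in \eqref{eq:decomp} is a spectral density.

\textbf{Step 4: both models are admissible.} The Fourier transform of $g*K_L-G$ is $\hat g(s)(\hat K(s/L)-\hat K(s/\tau))$, which vanishes for $|s|\le\tau$ and for $|s|\ge2L$. With Lemma \ref{lem:block}(iv), this shows that the transforms of $u^{(0)}$ and $u^{(1)}$ vanish on $[-\tau,\tau]$.

Let $s>\tau$. If $L=\tau$, then $g*K_L-G=0$. Otherwise $L=W/4$. Splitting the sum that defines $W$ at $S_j=2L$ and using \eqref{eq:telescope}, we get $W\le2L+T\bar\rho(2L)^2$. Hence $\delta\le\sqrt2\,\eta^2\rho(2L)$. By Lemma \ref{lem:smooth} and \eqref{eq:trivial}, $[g*K_L-G]\lesssim1$, and this quantity vanishes for $s\ge2L$. So in either case
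\[
\delta\,[g*K_L-G](s)\lesssim\eta^2\rho(s).
\]
For the other terms, items (i), (iv) and (v) of Lemma \ref{lem:block}, together with \eqref{eq:trivial}, \eqref{eq:beta} and \eqref{eq:telescope}, give
\[
\sum_j\big(\mu_j[\Phi_j-\bar\Phi_j](s)+\delta_j[\Psi_j-G](s)\big)\lesssim\sum_{j:\,S_j\ge s}(\eta\beta+\eta^2)\rho_j\lesssim\eta\beta\rho(s).
\]
Thus $2[u^{(i)}](s)\le\rho(s)$ for small $\eta$. By Lemma \ref{lem:model}, the densities $f^{(0)}$ and $f^{(1)}$ belong to models in $\mathcal M(\tau,\rho)$ with parameters $1$ and $\theta$.

\textbf{Step 5: the divergence.} By \eqref{eq:pos}, Lemma \ref{lem:KL} applies to each pair of summands in \eqref{eq:decomp}. For the first pair, use the weight $w$ of Step 2. Lemma \ref{lem:smooth}, \eqref{eq:w} and $L\le T$ give
\[
\KL(f_\circ+\Delta_\circ,f_\circ)\lesssim T\delta^2\int\Big(1+\frac1{L|\lambda|}\Big)^\nu\min\Big\{1,\frac1{L^2\lambda^2}\Big\}\,d\lambda\lesssim\frac{T\delta^2}L\le4\eta^4 .
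\]
For the $j$th pair, use the weight $\mu_j\Phi_j$, which is allowed by Lemma \ref{lem:block}(ii) and $S_j\le T$. By Lemma \ref{lem:block}(iii),
\[
\KL(\mu_j\Phi_j-\delta_j\Psi_j,\mu_j\Phi_j)\lesssim T\,\frac{\delta_j^2}{\mu_j^2}\,\frac{P_j}{S_j}=\eta^2\,\frac{S_j\rho_j^2}W .
\]
Now \eqref{eq:subadd} gives $\KL(f^{(1)},f^{(0)})\lesssim\eta^2$, which is at most $\frac12$ for small $\eta$. Finally, \eqref{eq:RW} shows that $\delta^2=\eta^4W/T\ge\eta^4R(T,\tau,\rho)/20$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
\begin{proof}
Let $Z_u=\int\phi(v)\,dX_{u+v}=-\int\phi'(v)X_{u+v}\,dv$. Since $\int\phi=0$, equation \eqref{eq:model} gives $\dot Y+\Theta Y=\sigma Z$. These processes are smooth and stationary, and hence
\begin{equation}\label{eq:YZ}
Y_u=\int_0^\infty e^{-\Theta v}\sigma Z_{u-v}\,dv,\qquad\dot Y_u=\int_0^\infty e^{-\Theta v}\sigma\dot Z_{u-v}\,dv .
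\end{equation}
As $t_0\le\tau$, the pair $(Z_u,\dot Z_u)$ has the same law as under fBm noise. By self-similarity, $\Cov(Z_u)=I$ and $\E\Vert\dot Z_u\Vert^2=O(t_0^{-2})$. Put $F(\Xi)=\E\hat F(\Xi)$, so that $F(\Theta)=\sigma^2$.

\textbf{Step 1: stability of the Riccati equation.} The constants in this step do not depend on $t_0$. By \eqref{eq:YZ}, $\E\Vert Y_u\Vert^2=O(1)$ and $\E\Vert\dot Y_u\Vert^2=O(t_0^{-2})$. Since $Y=\Theta^{-1}(\sigma Z-\dot Y)$, it follows that
\[
\Gamma:=\E Y_uY_u^\top=\Theta^{-1}\sigma^2\Theta^{-1}+O(1/t_0),\qquad N:=\E\dot Y_uY_u^\top=O(1/t_0).
\]
For large $t_0$, the eigenvalues of $\Gamma$ thus lie in $[\kappa^{-4}/2,2\kappa^4]$. For $\Xi\in\mathcal K$,
\[
F(\Xi)-F(\Theta)=\Xi\Gamma\Xi-\Theta\Gamma\Theta+N(\Xi-\Theta)+(\Xi-\Theta)N^\top .
\]
Put $M_1=\Gamma^{1/2}\Xi\Gamma^{1/2}$ and $M_0=\Gamma^{1/2}\Theta\Gamma^{1/2}$. Then $M_1^2-M_0^2=\Gamma^{1/2}(\Xi\Gamma\Xi-\Theta\Gamma\Theta)\Gamma^{1/2}$, and
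\[
\tr\big((M_1-M_0)(M_1^2-M_0^2)\big)=\tr\big((M_1-M_0)^2(M_1+M_0)\big)\ge\kappa^{-5}\Vert M_1-M_0\Vert^2 .
\]
Hence $\Vert\Xi\Gamma\Xi-\Theta\Gamma\Theta\Vert\ge2c_2\Vert\Xi-\Theta\Vert$ with $c_2=c_2(\kappa)>0$. We now fix $t_0$ so large that also $2\Vert N\Vert\le c_2$. Then $\Vert F(\Xi)-\sigma^2\Vert\ge c_2\Vert\Xi-\Theta\Vert$ on $\mathcal K$, and the minimizing property of $\hat\Theta_T$ gives
\begin{equation}\label{eq:stab}
c_2\Vert\hat\Theta_T-\Theta\Vert\le2\sup_{\Xi\in\mathcal K}\Vert\hat F(\Xi)-F(\Xi)\Vert .
\end{equation}
From here on, $C$ depends only on $d$, $H$, $\kappa$ and $\phi_1$.

\textbf{Step 2: the memory of $Z$.} Let $\gamma_i$ be the autocovariance of $Z^{(i)}$, and let $\gamma_*$ be the same function under fBm noise. The spectral density of $\gamma_*$ is $c_H|\hat\phi(\lambda)|^2|\lambda|^{-\nu}$. It is square integrable because $\hat\phi(0)=0$, so $\gamma_*\in L^2(\R)$. By \eqref{eq:V},
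\[
\gamma_i(s)-\gamma_*(s)=\iint\phi(v)\phi(v')\,\xi_i(s+v-v')\,dv\,dv' .
\]
This difference vanishes for $|s|\le\tau/2$, and its modulus is at most $C\rho(s-\tau)$ for $s\ge2\tau$.

Next we use a majorant argument that goes back to Wiener. The function $\gamma_i^2$ is positive definite and $\hat\Lambda\ge0$. So Parseval's formula gives
\begin{equation}\label{eq:wiener}
\int\Lambda\Big(\frac{s-x}z\Big)\gamma_i(s)^2\,ds\le\int\Lambda\Big(\frac sz\Big)\gamma_i(s)^2\,ds\qquad(x\in\R,\ z>0).
\end{equation}
For $z=\tau/2$, the right-hand side is at most $\int\gamma_*^2$. Hence the integral of $\gamma_i^2$ over any interval of length $\tau$ is at most $C$. For $n\ge3$, it follows that
\[
\int_{n\tau}^{(n+1)\tau}(\gamma_i-\gamma_*)^2\le C\min\{1,\tau\rho((n-1)\tau)^2\}\le C\int_{(n-2)\tau}^{(n-1)\tau}\bar\rho^2 .
\]
We sum over $3\le n\le T/\tau$ and add the first three intervals. This gives
\begin{equation}\label{eq:gammaL2}
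\int_{-T}^T\gamma_i(s)^2\,ds\le C\,T\,R(T,\tau,\rho).
\end{equation}

\textbf{Step 3: the variance of $\hat F$.} Let $T'=T-t_0\ge T/2$. For $v,v'\ge0$ and $x=v-v'$, Wick's formula gives
\begin{multline*}
\Var\Big(\frac1{T'}\int_0^{T'}Z^{(i)}_{u-v}Z^{(j)}_{u-v'}\,du\Big)\\
=\frac1{T'}\int\Lambda\Big(\frac s{T'}\Big)\big(\gamma_i(s)\gamma_j(s)+\mathbf 1_{\{i=j\}}\gamma_i(s+x)\gamma_i(s-x)\big)\,ds .
\end{multline*}
By the Cauchy--Schwarz inequality, \eqref{eq:wiener} with $z=T'$, and \eqref{eq:gammaL2}, this is at most $CR(T,\tau,\rho)$, uniformly in $v$ and $v'$.

By \eqref{eq:YZ}, the process $\dot Y_u+\Xi Y_u=\sigma Z_u+(\Xi-\Theta)Y_u$ is the integral of $Z_{u-v}$ against a matrix-valued measure in $v\ge0$. For all $\Xi\in\mathcal K$, the variation of this measure is dominated by $C$ times the sum of a unit mass at zero and $e^{-v/\kappa}dv$. Minkowski's inequality therefore yields
\[
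\E\sup_{\Xi\in\mathcal K}\Vert\hat F(\Xi)-F(\Xi)\Vert^2\le C\,R(T,\tau,\rho).
\]
With \eqref{eq:stab}, this proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{And} J. Andersson. On some power sum problems of Montgomery and Tur\'an. \emph{Int. Math. Res. Not.}, 2008. arXiv:0706.4131.
\bibitem{BK} A. Brouste and M. Kleptsyna. Asymptotic properties of MLE for partially observed fractional diffusion system. \emph{Stat. Inference Stoch. Process.}, 13:1--13, 2010.
\bibitem{CKM} P. Cheridito, H. Kawaguchi, and M. Maejima. Fractional Ornstein--Uhlenbeck processes. \emph{Electron. J. Probab.}, 8(3):1--14, 2003.
\bibitem{FW} L. Fu and D. Wan. A class of incomplete character sums. \emph{Q. J. Math.}, 65, 2014. arXiv:1303.3650.
\bibitem{GRS} L. Giraitis, P. M. Robinson, and A. Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.}, 18:49--60, 1997.
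\bibitem{Gla} E. G. Gladyshev. A new limit theorem for stochastic processes with Gaussian increments. \emph{Theory Probab. Appl.}, 6:52--61, 1961.
\bibitem{HNZ} Y. Hu, D. Nualart, and H. Zhou. Parameter estimation for fractional Ornstein--Uhlenbeck processes of general Hurst parameter. \emph{Stat. Inference Stoch. Process.}, 22:111--142, 2019.
\bibitem{ILRSV} P. Ilmonen, M. Laurikkala, K. Ralchenko, T. Sottinen, and L. Viitasaari. Data driven modeling of multiple interest rates with generalized Vasicek-type models. arXiv:2509.03208, 2025.
\bibitem{IL} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:407--436, 1997.
\bibitem{Kat} N. M. Katz. An estimate for character sums. \emph{J. Amer. Math. Soc.}, 2:197--200, 1989.
\bibitem{KL} M. L. Kleptsyna and A. Le Breton. Statistical analysis of the fractional Ornstein--Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.}, 5:229--248, 2002.
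\bibitem{Lan} T. C. Langetieg. A multivariate model of the term structure. \emph{J. Finance}, 35:71--97, 1980.
\bibitem{PS} G. I. Perel'muter and I. E. Shparlinski. The distribution of primitive roots in finite fields. \emph{Russian Math. Surveys}, 45(1):223--224, 1990.
\bibitem{SV} T. Sottinen and L. Viitasaari. Parameter estimation for the Langevin equation with stationary-increment Gaussian noise. \emph{Stat. Inference Stoch. Process.}, 21:569--601, 2018.
\bibitem{Sou} P. Soulier. Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180, 2009.
\bibitem{TXY} K. Tanaka, W. Xiao, and J. Yu. Maximum likelihood estimation for the fractional Vasicek model. \emph{Econometrics}, 8(3):32, 2020.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Vas} O. Vasicek. An equilibrium characterization of the term structure. \emph{J. Financial Econ.}, 5:177--188, 1977.
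\bibitem{VVITT} M. Voutilainen, L. Viitasaari, P. Ilmonen, S. Torres, and C. Tudor. Vector-valued generalized Ornstein--Uhlenbeck processes: properties and parameter estimation. \emph{Scand. J. Stat.}, 49, 2022. arXiv:1909.02376.
\bibitem{XY} W. Xiao and J. Yu. Asymptotic theory for estimating drift parameters in the fractional Vasicek model. \emph{Econometric Theory}, 35:198--231, 2019.
\end{thebibliography}
\end{document}
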